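# Generic Saddle-Point Avoidance and Hessian Recovery for Well-Conditioned BFGS Iterations in Constrained and Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a version of El-Alem's trust-region algorithm for equality constrained optimization in which the projected Hessian is approximated by the BFGS formula. The problem is analytic and satisfies an explicit nonlinearity condition. The initial point, the initial matrix, and factors in the trust-region radii are random. Consider a run whose iterates and trial points stay in a compact set of regular points, and whose matrices and inverse matrices are bounded. We prove that, almost surely, if such a run has a nondegenerate stationary limit point, then it converges to that point q-superlinearly and its matrices converge to the projected Hessian. In particular, the limit is a strict local minimizer.

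We also treat the ordinary BFGS method with backtracking, for $C^3$ functions whose Hessian is not constant on any set of positive measure. For almost every initial point and matrix, convergence to a nondegenerate minimizer implies convergence of the matrices to the Hessian, with no boundedness assumption. If ill-conditioned matrices are replaced by random ones, and the function is a Morse function with bounded level sets, the method almost surely converges to a local minimizer.

**Key Words:** Constrained Optimization, Trust Region, Projected Hessian, BFGS Update, Saddle Point, Superlinear Convergence.

**AMS subject classifications.** 65K05, 90C30, 90C53.

## 1. Introduction

We consider the problem

$$(\mathrm{EQ})\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $p=n-m\ge1$. The Lagrangian is $l(x,\lambda)=f(x)+\lambda^Th(x)$. Where $\nabla h(x)$ has full column rank, let the columns of $Z(x)$ be an orthonormal basis of the null space of $\nabla h(x)^T$. The least-squares multiplier, the Newton step for the constraints, and the residual are

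$$\lambda(x)=-(\nabla h^T\nabla h)^{-1}\nabla h^T\nabla f,\qquad w(x)=-\nabla h(\nabla h^T\nabla h)^{-1}h,\qquad e(x)=\|Z^T\nabla f\|+\|h\|.$$

We allow $m=0$, with $Z=I$ and $w=0$.

A point $x_\star$ is *stationary* if $e(x_\star)=0$. It is *nondegenerate* if the projected Hessian

$$H=Z(x_\star)^T\nabla_x^2l(x_\star,\lambda(x_\star))Z(x_\star)$$

is nonsingular. A nondegenerate stationary point is a strict local minimizer if $H$ is positive definite. Otherwise we call it a *saddle point*.

El-Alem (1995)[10] proved global convergence of a trust-region algorithm for (EQ) with Fletcher's merit function and a non-monotonic penalty parameter. His analysis leaves two questions open. First, the passage from the global theory to the local theory supposes that the iterates keep away from stationary points that violate the second order sufficiency condition. Second, fast convergence is obtained by assuming a condition on the Hessian approximations, and the use of secant updates is left for later research.

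We study both questions for the BFGS update

$$U(M,v,y)=M-\frac{Mvv^TM}{v^TMv}+\frac{yy^T}{v^Ty}.\tag{1.1}$$

This update keeps the model convex, so the model never reports negative curvature.

Norms are 2-norms unless stated otherwise, and a subscript $k$ denotes evaluation at $x_k$. A *null set* is a set of Lebesgue measure zero.

## 2. Secant Approximations and Saddle Points

With exact second derivatives, trust-region methods can be made to reach second-order points. See Byrd, Schnabel and Shultz (1987)[5] and, for a randomized unconstrained method, Dragomir, Jiang, Sun and Boumal (2026)[9]. With general positive definite models they can converge to a saddle point. See Rieussec and Bastin (2026)[17].

Lee et al. (2019)[13] showed that gradient descent and related methods avoid strict saddle points from almost every starting point. Muşat and Boumal (2025)[14] treated a modified Armijo search. These proofs use stable manifold theorems, which do not apply directly to (1.1). The update depends on the direction of the step, so the iteration is discontinuous at a stationary point.

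Dennis and Moré (1974)[8] showed that superlinear convergence does not require the matrices to converge to the Hessian. Ge and Powell (1983)[12] proved that the BFGS matrices have a limit at a nondegenerate minimizer, and identified it for convex quadratics. Stoer (1984)[19] extended the convergence result to the restricted Broyden class. Convergence to the Hessian is known for the symmetric rank-one update when the steps are uniformly linearly independent (Conn, Gould and Toint (1991)[7]). It is also known for updates along greedily chosen directions (Rodomanov and Nesterov (2021)[18]).

We know of no earlier almost-everywhere theorem, for the classical BFGS update on nonquadratic problems, on either saddle-point avoidance or convergence to the Hessian. We obtain the first property from the second, since a limit of uniformly positive definite matrices is positive definite.

- Theorem 6.5 concerns (EQ), under the assumptions of Section 4. Almost surely, a bounded, well-conditioned run with a nondegenerate stationary limit point converges q-superlinearly, and its matrices tend to $H$.
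- Theorem 7.1 concerns the ordinary line-search method, for $C^3$ functions whose Hessian is not constant on a set of positive measure. At nondegenerate minimizers it needs no assumption on the generated matrices.
- Theorem 7.2 removes the conditioning assumption at saddle points as well, by adding random restarts to the line-search method.

The idea is as follows. Suppose the matrices $M_k$ do not tend to $H$. Then some eigenvalues of $M_kH^{-1}$ stay away from one. The corresponding component of the projected gradient obeys a linear recursion with uniformly invertible coefficients, up to a quadratic error. Superlinear convergence of this component therefore imposes an equation on the state. The update is sensitive to perturbations, but too weakly to make this equation hold on a set of positive measure.

Section 3 describes the algorithm, and Section 4 lists the assumptions. Sections 5 and 6 contain the global and the local analysis. Section 7 treats line searches, and Section 8 has concluding remarks.

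## 3. The Trust-Region Algorithm

The index $k$ counts all trial steps, accepted or not. We omit it within an iteration. The matrix $M$ is $p\times p$, symmetric and positive definite.

### 3.1. Computing the Trial Steps

**Scheme 3.1.** Given $x$, $M$, $\Delta$ and factors $\tau,\theta\in[\frac12,1]$:

1. Set $\alpha=\min\{1,\tau\Delta/\|w(x)\|\}$, with $\alpha=1$ if $w(x)=0$. Set $s^n=\alpha w(x)$.
2. Set $g=Z(x)^T\nabla_xl(x+s^n,\lambda(x))$.
3. Let $v$ minimize $g^Tv+\frac12v^TMv$ subject to $\|v\|\le\theta\Delta$. Set $s=s^n+Z(x)v$.
4. Set $y=Z(x)^T\nabla_xl(x+s,\lambda(x))-g$.

Thus

$$(M+\mu I)v=-g,\qquad \mu\ge0,\qquad \mu(\theta\Delta-\|v\|)=0.\tag{3.1}$$

The gradient at $x+s^n$ supplies both the cross term of El-Alem's subproblem and a purely tangential secant pair. Such extra evaluations are used by Coleman and Conn (1984)[6] and by Biegler, Nocedal and Schmid (1995)[2].

### 3.2. Testing the Step and Updating the Radius

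The merit function is $\Phi(x;r)=l(x,\lambda(x))+r\|h(x)\|^2$. Put $\delta\lambda=\lambda(x+s)-\lambda(x)$ and

$$Tpred=-g^Tv-\tfrac12v^TMv,\qquad Npred=\|h\|^2-\|h+\nabla h^Ts\|^2=\alpha(2-\alpha)\|h\|^2 .$$

The predicted reduction of Powell and Yuan (1991)[16], which is used in [10], becomes

$$Pred(r)=Tpred+\tfrac12(g-Z^T\nabla f)^Tv-\delta\lambda^T(h+\tfrac12\nabla h^Ts)+r\,Npred.\tag{3.2}$$

For the value $r$ chosen in Scheme 3.3, write $Pred=Pred(r)$ and $Ared=\Phi(x;r)-\Phi(x+s;r)$.

**Scheme 3.2.** Fix $0<\eta_1<\eta_2<1$, $0<a_1<1/\sqrt2<a_2$ and $\Delta_*\ge\Delta_0$.

- If $Ared<\eta_1Pred$, keep $x$ and set $\Delta_+=a_1\|s\|$.
- If $\eta_1Pred\le Ared<\eta_2Pred$, accept $x+s$ and set $\Delta_+=\min\{\Delta,a_2\|s\|\}$.
- Otherwise accept $x+s$ and set $\Delta_+=\min\{\Delta_*,\max\{\Delta,a_2\|s\|\}\}$.

### 3.3. Updating the Penalty Parameter and the Matrix

We use El-Alem's non-monotonic rule.

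**Scheme 3.3.** Fix $\rho>0$ and an integer $N\ge1$. Let $\underline\rho$ and $\overline\rho$ be the least and greatest penalty parameters of the last $N$ accepted steps, with missing values equal to one. Set $r=\min\{\underline\rho+\rho,\overline\rho\}$. If $Pred(r)<\frac r2Npred$, replace $r$ by

$$r=\rho-2Pred(0)/Npred.\tag{3.3}$$

In all cases $r\ge1$ and $Pred\ge\frac12Npred$.

**Scheme 3.4.** If $v^Ty>0$ and $\|v\|\ge\|s^n\|^{3/2}$, set $M_+=U(M,v,y)$. Otherwise set $M_+=M$.

We call an iteration of the first kind an *update iteration*. The comparison of $v$ with $s^n$ is in the spirit of Nocedal and Overton (1985)[15]. Scheme 3.4 is applied to rejected steps too.

### 3.4. Statement of the Algorithm

Choose $x_0$, $M_0$ and $\Delta_0>0$. For $k=0,1,\dots$, stop if $e_k=0$. Otherwise apply Schemes 3.1, 3.3, 3.2 and 3.4 in that order. A run is abandoned if a trial point leaves the set $\Omega$ defined below.

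## 4. The Assumptions

For fixed $\alpha$, regard $s$ and $y$ in Scheme 3.1 as functions of independent variables $x$ and $v$. Define

$$\mathcal P_\alpha=\{(x,v,A):\ x\in\Omega,\ v\ne0,\ A=A^T,\ Av=y(x,v)\}.$$

This is a manifold of the same dimension as the space of pairs $(x,M)$. For $\xi=x$ and for $\xi=x+s$, put

$$J_\xi=\det\frac{\partial(\xi,\ Av-y)}{\partial(x,v)}.$$

Where $J_\xi\ne0$, the map $(x,v,A)\mapsto(\xi,A)$ is a local diffeomorphism on $\mathcal P_\alpha$.

We assume the following.

1. $f$ and $h$ are real analytic on $\mathbb R^n$. On a connected open set $\Omega$, the matrix $\nabla h$ has full column rank and $Z$ is analytic.
2. The map $x\mapsto x+w(x)$ has a nonsingular Jacobian at some point of $\Omega$.
3. Neither $J_x$ nor $J_{x+s}$ vanishes identically on $\mathcal P_1$.
4. The pair $(x_0,M_0)$ has a density, with $x_0\in\Omega$. The factors $\tau_k,\theta_k$ are uniform on $[\frac12,1]$, and are independent of each other and of $(x_0,M_0)$.

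Assumption 2 holds, for example, for $m=0$ and for $h(x)=\|x\|^2-1$. Linear constraints violate it and should be eliminated beforehand. Lemma 4.1 shows that Assumption 3 is mild.

We call a run *regular* if its iterates and trial points lie in a compact subset of $\Omega$, and $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded. The set and the bounds may depend on the run.

**Lemma 4.1.** *(a) Let $m=0$ and $f\in C^3$, and suppose that $\nabla^2f$ is not constant on any set of positive measure. Then $J_x$ and $J_{x+s}$ are nonzero almost everywhere on $\mathcal P_1$. This applies to every analytic $f$ that is not a polynomial of degree at most two.*

*(b) Let $m\ge1$ and let Assumptions 1 and 2 hold. There is a polynomial $q$, independent of $f$, such that $f+tq$ satisfies Assumption 3 for all but at most $2p$ values of $t$.*

*Proof.* (a) Here $J_{x+s}=\det(A-\nabla^2f(x))$. Suppose that $y=\nabla^2f(x)v$ on a set of pairs $(x,v)$ of positive measure. Fix an $x$ whose section has positive measure, and differentiate in $v$ at the density points of that section. This gives $\nabla^2f(x+v)=\nabla^2f(x)$ on a set of positive measure, which is excluded.

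So $(A-\nabla^2f(x))v\ne0$ for almost every $(x,v)$. In an orthogonal basis beginning with $v$, the matrix $A-\nabla^2f(x)$ has a prescribed nonzero first column and an arbitrary symmetric lower right block. Its determinant is a nonzero polynomial in that block, as a large multiple of the identity shows. For $J_x=\det(A-\nabla^2f(x+v))$, exchange $x$ and $x+v$.

(b) Choose an infeasible $x$ at which the Jacobian in Assumption 2 is nonsingular, and a small $v\neq0$. The points $x$, $x+w$ and $x+s$ are distinct. Let $q$ have zero gradient at all three, zero Hessian at $x$, and Hessian $I$ at the other two.

The vector $y$ is linear in the objective function. At $(x,v)$, the contribution $y_q$ of $q$ vanishes, and its differential is $dv+Z^T(dZ)v$. Hence $J_\xi$ is a polynomial in $t$ of degree at most $p$, and the coefficient of $t^p$ is $\det\partial(\xi,-y_q)/\partial(x,v)$. As $v\to0$ this tends to $\pm1$ for $\xi=x$, and to $\pm\det(I+w'(x))$ for $\xi=x+s$. Both coefficients are therefore nonzero for small $v$. □

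## 5. Global Convergence Analysis

In Sections 5.1–5.3, 6.1 and 6.2 we fix an infinite regular run, and use only Assumption 1. The letters $c$ and $C$ denote positive constants that do not depend on $k$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 5.1. Sufficient Decrease in the Model

**Lemma 5.1.** *The penalty parameters are bounded, and*

$$\|s\|\asymp\min\{\Delta,e\},\qquad Pred\ge c\,e\|s\|.$$

*Proof.* Since $\|g-Z^T\nabla f\|\le C\|h\|$, we have $e\asymp\|g\|+\|h\|$. Also $\|s^n\|\asymp\min\{\Delta,\|h\|\}$ and $\|v\|\asymp\min\{\Delta,\|g\|\}$. This gives the estimate for $\|s\|$. By (3.1),

$$Tpred=\tfrac12v^TMv+\mu\|v\|^2\ge c\|g\|\|v\|,\qquad Npred\ge c\|h\|\|s^n\|.$$

The two middle terms of (3.2) are at most $C\|h\|(\|v\|+\|s^n\|)$ in absolute value. If $\|g\|$ exceeds a sufficiently large multiple of $\|h\|$, then $C\|h\|\|v\|\le\frac12Tpred$. Otherwise $\|v\|\le C\|s^n\|$. In both cases,

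$$Pred(0)\ge\tfrac12Tpred-C\,Npred.$$

This bounds (3.3), and hence all the penalty parameters. Combining it with $Pred\ge\frac12Npred$ gives $Pred\ge c(Tpred+Npred)\ge c\,e\|s\|$. □

The next cancellation is the one for which the predicted reduction of [16] was designed.

**Lemma 5.2.** $Ared-Pred=\frac12v^T(Mv-y)+O(e\|s\|^2)$.

*Proof.* Let $W=\nabla_x^2l(x,\lambda(x))$, and recall that $\nabla_xl(x,\lambda(x))=ZZ^T\nabla f$ and $\|s\|\le Ce$. Taylor's theorem gives

$$Ared=-(Z^T\nabla f)^Tv-\tfrac12s^TWs-\delta\lambda^T(h+\nabla h^Ts)+r\,Npred+O(e\|s\|^2)$$

and $g-Z^T\nabla f=Z^TWs^n+O(\|s\|^2)$. Hence

$$Ared-Pred=\tfrac12\left[v^TMv-s^TWs+(Zv)^TWs^n-\delta\lambda^T\nabla h^Ts^n\right]+O(e\|s\|^2).$$

Subtracting the normal equations for $\lambda(x)$ and $\lambda(x+s)$ gives $\nabla h^T(Ws+\nabla h\,\delta\lambda)=O(e\|s\|)$. Since $s^n$ lies in the range of $\nabla h$, it follows that

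$$\delta\lambda^T\nabla h^Ts^n=-s^TWs^n+O(e\|s\|^2).$$

The bracket therefore equals $v^TMv-v^TZ^TWZv+O(e\|s\|^2)$. Finally, $v^Ty=v^TZ^TWZv+O(\|s\|^3)$. □

These two lemmas show that $Ared<\eta_2Pred$ is possible only if $\|s\|\ge ce$. Scheme 3.2 then gives

$$\Delta_k\ge c\min_{j\le k}e_j.\tag{5.1}$$

After a rejection, the next step is shorter by the factor $\sqrt2a_1<1$ or more, while $e$ is unchanged. Since $\|s\|\le Ce$, *the number of consecutive rejections is bounded.*

### 5.2. The Behavior of the Penalty Parameter

The following is Lemma 5.10 of [10]. We include a short proof for the present setting.

**Lemma 5.3.** *All sufficiently late accepted steps use the same penalty parameter $r_\star$.*

*Proof.* The sequence $\underline\rho$ is nondecreasing and bounded. Let $r_\star$ be its limit, and consider accepted steps so late that $\underline\rho+\rho>r_\star$. If $\overline\rho>r_\star$ at one of them, then the new parameter exceeds $r_\star$, and by induction so do all later ones. This gives $\underline\rho>r_\star$ after $N$ accepted steps, which is impossible.

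Thus $\overline\rho\le r_\star$ at all these steps. Formula (3.3) is not used at them, because it produces a value above $\underline\rho+\rho$. Each new parameter therefore equals $\overline\rho$, which then remains constant. □

### 5.3. Convergence of the Iterates

**Theorem 5.4.** *An infinite regular run has a stationary limit point. If one of its stationary limit points $x_\star$ is nondegenerate, then $x_k\to x_\star$ and*

$$\sum_ke_k<\infty,\qquad e_j\le Ce_k\quad(j\ge k).\tag{5.2}$$

*Proof.* For large $k$, the sequence $\Phi_k=\Phi(x_k;r_\star)$ is nonincreasing, and each accepted step lowers it by at least $ce_k\|s_k\|$. If $\inf e_k>0$, then (5.1) gives $\Phi_k\to-\infty$, which is impossible. So there is a stationary limit point.

Let $x_\star$ be a nondegenerate one, and put $\phi_k=(\Phi_k-\Phi(x_\star;r_\star))^{1/2}$. Then $\phi_k\downarrow0$ for large $k$. Near $x_\star$ we have $e(x)\asymp\|x-x_\star\|$. Since $\nabla\Phi(x_\star;r_\star)=0$, we also have $\phi_k\le Ce_k$ there. An accepted step from such a point therefore satisfies

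$$\phi_k-\phi_{k+1}\ge\frac{ce_k\|s_k\|}{2\phi_k}\ge c\|s_k\|.$$

We now use the length argument of Absil, Mahony and Andrews (2005)[1]. Sum this inequality from an index at which both $\|x_k-x_\star\|$ and $\phi_k$ are small. The sum shows that the iterates never leave the neighborhood, that they converge to $x_\star$, and that $\|x_k-x_\star\|\le C\phi_k$.

Thus $e_k\asymp\phi_k$, which gives the second part of (5.2). By (5.1), $\|s_k\|\ge ce_k$. Hence every late accepted step reduces $\phi_k$ by a fixed factor. The bound on consecutive rejections gives the first part of (5.2). □

### 5.4. The Distribution of the Iterates

Formula (1.1) discards information about $M$. On a nonlinear problem, however, the step can be recovered locally from the new state, and the old matrix can then be recovered too.

**Lemma 5.5.** *Let Assumptions 1–4 hold. For every $k$ and every null set $\mathcal N$, the probability that $(x_k,M_k)$ is generated and lies in $\mathcal N$ is zero.*

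*Proof.* We first show that three determinants are nonzero almost everywhere, for $\alpha=1$ and for almost every $\alpha$.

Write $y=\bar Hv$, where

$$\bar H=\int_0^1Z^T\nabla_x^2l(x+s^n+tZv,\lambda(x))Z\,dt.\tag{5.3}$$

The symmetric solutions of $Av=y$ are $A=\bar H+QSQ$, with $Q=\|v\|^2I-vv^T$ and $S$ symmetric. So $J_x$ and $J_{x+s}$ are analytic functions of $(x,v,S,\alpha)$ on a connected set. By Assumption 3, they do not vanish identically at $\alpha=1$.

The third determinant is the Jacobian of $x\mapsto x+\alpha w-ZKg$, with $K$ symmetric. It is analytic in $(x,K,\alpha)$. By Assumption 2, it does not vanish identically at $K=0$, $\alpha=1$. The claim follows because the zeros of a nonzero analytic function form a null set.

We now use induction on $k$. Given the past, the radii $\tau\Delta$ and $\theta\Delta$ have a joint density. Hence $(x,M,\tau\Delta,\theta\Delta)$ has an absolutely continuous law. Distinguish four cases, according to whether $\alpha=1$ and whether $\mu=0$. An active radius equals $\alpha\|w\|$ or $\|(M+\mu I)^{-1}g\|$, so it is a smooth function of $(x,M,\alpha,\mu)$. Smooth maps between spaces of equal dimension preserve null sets. Thus, in each case, those of $x,M,\alpha,\mu$ that are not fixed have an absolutely continuous joint law.

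By Fubini's theorem, it suffices to fix $\mu\ge0$ and a nonexceptional $\alpha$, and to show that the map $(x,M)\mapsto(x_+,M_+)$ pulls null sets back to null sets. Without an update, this map is either the identity or has the third determinant, with $K=(M+\mu I)^{-1}$, as its Jacobian.

With an update, the map factors as

$$(x,M)\mapsto(x,v,M_+)\in\mathcal P_\alpha\mapsto(\xi,M_+).$$

The second factor is a local diffeomorphism almost everywhere. The first has the smooth inverse

$$M=M_+-\frac{yy^T}{v^Ty}-\frac{(g+\mu v)(g+\mu v)^T}{(g+\mu v)^Tv}.\tag{5.4}$$

Both factors therefore pull null sets back to null sets. □

## 6. The Local Analysis

Let $x_\star$ be a nondegenerate stationary point. Its projected Hessian $H$ may be indefinite. In Sections 6.1 and 6.2 the fixed run converges to $x_\star$.

### 6.1. The Local Behavior of the Matrices

For positive definite $M$, the eigenvalues $\nu_i(M)$ of $H^{-1}M$ are those of the symmetric matrix $M^{1/2}H^{-1}M^{1/2}$. Define the nonnegative polynomials

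$$\Psi_j(M)=\operatorname{tr}(H^{-1}M-I)^{2j}=\sum_i(\nu_i(M)-1)^{2j}.$$

The next lemma extends an eigenvalue property found by Fletcher (1970)[11] for positive definite $H$.

**Lemma 6.1.** *Let $v^THv>0$, $M'=U(M,v,Hv)$ and $T=M^{1/2}H^{-1}M^{1/2}$. Put $a=M^{1/2}v/\|M^{1/2}v\|$. The eigenvalues of $H^{-1}M'$ are $1$ and those of the compression of $T$ to $a^\perp$. Consequently,*

$$\Psi_j(M')\le\Psi_j(M),\qquad \Psi_1(M')\le\Psi_1(M)-\|(T-I)a\|^2 .$$

*Proof.* Formula (1.1) is invariant under linear changes of variables. We may therefore take $M=I$, $T=H^{-1}$, and $v=a$ equal to the first coordinate vector. Then

$$H^{-1}M'=T(I-aa^T)+aa^TH/(a^THa).$$

This matrix is block upper triangular, with diagonal blocks $1$ and $T_{22}$. The inequalities follow because $T_{22}-I$ is obtained from $T-I$ by deleting the first row and column. □

**Lemma 6.2.** *The numbers $|\nu_i(M_k)-1|$, arranged in increasing order, converge. Along the update iterations,*

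$$\|(M_k-H)v_k\|=o(\|v_k\|).\tag{6.1}$$

*Proof.* By (5.3), $y_k=Hv_k+O(e_k\|v_k\|)$. At an update iteration, $\|y_k\|^2\le\|M_{k+1}\|\,v_k^Ty_k$. Since $H$ is nonsingular, this gives $v_k^THv_k\ge c\|v_k\|^2$ for large $k$. Hence $M_{k+1}=U(M_k,v_k,Hv_k)+O(e_k)$.

Lemma 6.1 now gives $\Psi_j(M_{k+1})\le\Psi_j(M_k)+Ce_k$ for $j\le p$. At update iterations it also gives

$$\Psi_1(M_{k+1})\le\Psi_1(M_k)-c\,\frac{\|(M_k-H)v_k\|^2}{\|v_k\|^2}+Ce_k .$$

By (5.2), relation (6.1) holds and each $\Psi_j(M_k)$ converges. The first $p$ power sums of the numbers $(\nu_i-1)^2$ determine these numbers continuously. □

### 6.2. The Local Rate of Convergence

Let $g(x)$ be the vector $g$ of Scheme 3.1 for $\alpha=1$. The derivative of $x+w(x)$ at $x_\star$ is $ZZ^T$, so $g'(x_\star)=HZ(x_\star)^T$. Hence $z=(g(x),h(x))$ is a local coordinate system, and $\|z\|\asymp\|x-x_\star\|$. An accepted step with $\alpha=1$ takes the form

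$$z_+=(g+Hv,\ 0)+\varphi(z,v),\qquad y=(H+G(z,v))v.\tag{6.2}$$

Here $\varphi$ is $C^2$ and vanishes at the origin together with its derivative. The matrix function $G$ is $C^1$ and vanishes at the origin.

**Theorem 6.3.** *For all large $k$, the step is accepted, $\alpha_k=1$, and $v_k=-M_k^{-1}g_k$. The convergence $x_k\to x_\star$ is q-superlinear.*

*Proof.* We have $v^T(Mv-y)\ge-o(\|s\|^2)$. This follows from (6.1) at update iterations, and it is immediate if $v^Ty\le0$ or $\|v\|<\|s^n\|^{3/2}$. By Lemmas 5.1 and 5.2, $\liminf Ared_k/Pred_k\ge1$. So the steps are eventually accepted and the radii are eventually nondecreasing. Since $e_k\to0$, both trust-region constraints become inactive. By (6.2),

$$g_{k+1}=(I-HM_k^{-1})g_k+O(e_k^2),\qquad h_{k+1}=O(e_k^2).\tag{6.3}$$

We claim that no late iteration has both $\|v_k\|\ge\|s_k^n\|^{3/2}$ and $v_k^Ty_k\le0$. Suppose that iteration $k$ does. Then $\|g_k\|\ge ce_k^{3/2}$.

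The matrix $HM_k^{-1}$ is self-adjoint for the norm $|g|=(g^TM_k^{-1}g)^{1/2}$, and its eigenvalues have moduli in $[c,C]$. For $j\ge k$, let $g_j^-$ be the component of $g_j$ in its negative spectral subspace. Since $v_k^THv_k\le Ce_k\|v_k\|^2$, we have $|g_k^-|\ge c\|g_k\|$. Whenever $M_j=M_k$, relation (6.3) gives

$$|g_{j+1}^-|\ge(1+c)|g_j^-|-Ce_j^2.\tag{6.4}$$

In particular, $|g_{k+1}^-|\ge c\|g_k\|\ge ce_{k+1}$. By (5.2), $e_j\le C|g_{k+1}^-|$ for all $j>k$.

Suppose that $j>k$, $M_j=M_k$ and $|g_j^-|\ge|g_{k+1}^-|$. This is true for $j=k+1$. Then

$$\|(M_j-H)v_j\|=\|(I-HM_k^{-1})g_j\|\ge c|g_j^-|\ge c\|v_j\|.$$

By (6.1), $j$ is not an update iteration. By (6.4), $|g_{j+1}^-|\ge|g_j^-|$. The supposition therefore holds for all $j>k$, which contradicts $g_j\to0$. This proves the claim.

Every late iteration is thus an update iteration or has $\|v_k\|<\|s_k^n\|^{3/2}$. In both cases $(M_k-H)v_k=o(e_k)$, and (6.3) gives $e_{k+1}=o(e_k)$. □

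### 6.3. The Exceptional Set

Fix $\Lambda>1$ and $0<\kappa<\frac12$. Let $\mathcal M$ be the compact set of symmetric matrices with $\Lambda^{-1}I\preceq M\preceq\Lambda I$ such that

- every eigenvalue satisfies $|\nu_i(M)-1|\le\kappa$ or $|\nu_i(M)-1|\ge2\kappa$, and
- at least one eigenvalue is of the second kind.

For $\varepsilon>0$, an *$\varepsilon$-orbit* is a sequence $(z_k,M_k)$, $k\ge0$, that satisfies (6.2) with $v_k=-M_k^{-1}g_k$ and

$$M_k\in\mathcal M,\qquad \|z_0\|\le\varepsilon,\qquad 0<\|z_{k+1}\|\le\varepsilon\|z_k\|.$$

In addition, each of its steps must be of one of two types:

- **Type 0:** $M_{k+1}=M_k$.
- **Type 1:** $M_{k+1}=U(M_k,v_k,y_k)$, with $\|(M_k-H)v_k\|\le\varepsilon\|v_k\|$ and $\|g_k\|\ge\|z_k\|^{7/4}$.

**Lemma 6.4.** *If $\varepsilon$ is sufficiently small, the initial states of the $\varepsilon$-orbits form a null set.*

*Proof.* The constants below depend on the problem, $x_\star$, $\Lambda$ and $\kappa$. They do not depend on the orbit or on small $\varepsilon$.

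Let $\Pi(M)$ be the spectral projector of $MH^{-1}$ for the eigenvalues with $|\nu-1|>3\kappa/2$. It is smooth near $\mathcal M$, and it is nonzero. Put

$$P(M)=I-HM^{-1},\qquad b=\Pi(M)g,\qquad \hat g=g/\|g\|.$$

The matrices $P$ and $\Pi$ commute. The matrix $L(M)=P\Pi+I-\Pi$ is nonsingular on $\mathcal M$, and $Pb=Lb$.

*Step 1. The change in the projector.* Define

$$F(M,g,G)=\Pi\big(U(M,v,(H+G)v)\big)-\Pi(M),\qquad v=-M^{-1}g.$$

This function is homogeneous of degree zero in $g$. On the compact set

$$\mathcal C=\{(M,g,0):\ M\in\mathcal M,\ \|g\|=1,\ P(M)g=0\}$$

we have $Mv=Hv$, so the updated matrix is $M$. Hence the update and $F$ are smooth near $\mathcal C$. Also $\Pi(M)g=0$ on $\mathcal C$. By compactness, the triples $(M,\hat g,G)$ of type 1 steps lie in any prescribed neighborhood of $\mathcal C$ once $\varepsilon$ is small.

We claim that $F(M,g,0)=0$ if $M\in\mathcal M$ and $\Pi(M)g=0$. Choose variables in which $M=I$ and $H=\operatorname{diag}(H_1,H_2)$, where the first block corresponds to $|\nu-1|\le\kappa$. Then $v$ and $Hv$ belong to the first block, so only that block is updated. By Lemma 6.1, its new eigenvalues $\nu$ remain in $[1-\kappa,1+\kappa]$. The projector is therefore unchanged.

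Integrate the derivative of $F$ along the segment from $(M,\hat g-\Pi\hat g,0)$ to $(M,\hat g,G)$, which stays near $\mathcal C$. We obtain

$$F(M,\hat g,G)=F_1[\Pi\hat g]+F_2[G],$$

where $F_1$ and $F_2$ are linear maps that depend smoothly on $(M,\hat g,G)$.

*Step 2. The recursion for $b$.* Let $\varphi_1$ be the first block of $\varphi$, so that $g_+=Pg+\varphi_1$. At a type 1 step,

$$b_+=Rb+\omega,\tag{6.5}$$

where

$$R=L(M)+F_1[\,\cdot\,]P\hat g,\qquad \omega=F_2[G]Pg+\Pi(M_+)\varphi_1.$$

At a type 0 step, (6.5) holds with $R=L(M)$ and $\omega=\Pi(M)\varphi_1$.

Since $\|P\hat g\|\le C\varepsilon$ at type 1 steps, we have $\|R^{-1}\|\le C$ in both cases. Also $\|\omega\|\le C\|z\|^2$. Solving (6.5) backwards gives

$$\|b_k\|\le C^j\|b_{k+j}\|+\sum_{i<j}C^{i+1}\|z_{k+i}\|^2 .$$

Let $j\to\infty$ and use $\|z_{k+i}\|\le\varepsilon^i\|z_k\|$. For small $\varepsilon$ this yields

$$\|b_k\|\le C\|z_k\|^2.\tag{6.6}$$

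*Step 3. Comparison of two orbits.* Consider a second $\varepsilon$-orbit, marked by primes, and put

$$E=\max\{\|z\|,\|z'\|\},\qquad D=\|z-z'\|+E\,\|M-M'\|.$$

We claim that, at a step where the two orbits have the same type,

$$D_+\le CD,\qquad \|b-b'\|\le C\|b_+-b_+'\|+CE^{1/4}D.\tag{6.7}$$

For either type, the two values of each of $v$, $G$, $Pg$ and $z_+$ differ by at most $CD$. The two values of $\varphi$ differ by at most $CED$.

For type 0, the first inequality follows from $E_+\le E$. Moreover, $\|R-R'\|\le CD/E$ and $\|\omega-\omega'\|\le CED$.

For type 1, put $\gamma=\max\{\|g\|,\|g'\|\}$, so that $E^{7/4}\le\gamma\le E$. Then $\|\hat g-\hat g'\|\le2D/\gamma$, and the two triples $(M,\hat g,G)$ differ by at most $CD/\gamma$. The same bound therefore holds for $M_+$, $R$ and $F_2$. By (6.2),

$$E_+\le C(\gamma+E^2)\le C\gamma .$$

This proves the first inequality. The formula for $\omega$ gives $\|\omega-\omega'\|\le CE^2D/\gamma$.

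Using (6.6), we obtain for either type

$$\|(R-R')b'\|+\|\omega-\omega'\|\le CE^{1/4}D.$$

Subtracting the two equations (6.5) and applying $R^{-1}$ proves the second inequality.

*Step 4. The covering argument.* Suppose that the two orbits have the same types in their first $k$ steps. Since $E_j\le\varepsilon^{j+1}$, iteration of (6.7) gives

$$\|b_0-b_0'\|\le(C\varepsilon)^k+D_0\sum_{j<k}C^{2j+1}\varepsilon^{(j+1)/4}\le4^{-k}+\tfrac12D_0$$

for small $\varepsilon$.

Fix $M_0$ and an affine subspace of the $z$-space parallel to $\operatorname{range}\Pi(M_0)\times\{0\}$. Its dimension is at least one. For two initial states with this matrix and in this subspace, $D_0=\|z_0-z_0'\|=\|b_0-b_0'\|$. Hence $\|z_0-z_0'\|\le2\cdot4^{-k}$.

There are $2^k$ sequences of types. So, for every $k$, the initial states in the subspace are covered by $2^k$ sets of diameter at most $2\cdot4^{-k}$. They form a null subset of the subspace.

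Finally, the set of all initial states is Borel. Indeed, by König's lemma it is the intersection over $k$ of the Borel sets of states that admit $k$ permitted steps. Fubini's theorem completes the proof. □

### 6.4. The Main Result

**Theorem 6.5.** *Let Assumptions 1–4 hold. With probability one, the following is true. If the run is regular, it is infinite and has a stationary limit point. If, in addition, one of its stationary limit points $x_\star$ is nondegenerate, then*

1. *$x_k\to x_\star$ q-superlinearly;*
2. *$M_k\to Z(x_\star)^T\nabla_x^2l(x_\star,\lambda(x_\star))Z(x_\star)$;*
3. *$x_\star$ satisfies the second order sufficiency condition, and so is a strict local minimizer of (EQ).*

*Proof.* The stationary points in $\Omega$ form a null set. For $m\ge1$ they lie in the feasible manifold. For $m=0$, Assumption 3 implies that the analytic function $f$ is not constant. By Lemma 5.5, finite termination has probability zero. The existence of a stationary limit point and part 1 now follow from Theorems 5.4 and 6.3.

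Nondegenerate stationary points are isolated, so there are countably many. For each of them, and for all rational $\Lambda$ and $\kappa$, choose $\varepsilon$ as in Lemma 6.4. Let $\mathcal N$ be the union of the resulting null sets, written in the variables $(x,M)$. This null set does not depend on the run.

Suppose that part 2 fails. Since $M_k$ and $M_k^{-1}$ are bounded, at least one of the limits in Lemma 6.2 is positive. Hence $M_k\in\mathcal M$ for all large $k$, for some rational $\Lambda$ and $\kappa$. At late update iterations, Scheme 3.4 gives $\|g_k\|\ge c\|z_k\|^{3/2}\ge\|z_k\|^{7/4}$. By (6.1) and Theorem 6.3, a tail of the run is an $\varepsilon$-orbit. So $(x_k,M_k)\in\mathcal N$ for some $k$, and Lemma 5.5 shows that this event has probability zero.

Part 3 follows from part 2, because the matrices $M_k$ are uniformly positive definite. □

The random radii are used only in Lemma 5.5. By Theorem 6.3, they have no effect on the late iterations.

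## 7. The Line-Search BFGS Method

Let $m=0$, and fix $0<\sigma<\frac12$ and $0<\beta<1$. The ordinary BFGS method sets

$$g_k=\nabla f_k,\qquad d_k=-M_k^{-1}g_k,\qquad v_k=t_kd_k,\qquad x_{k+1}=x_k+v_k,$$

where $t_k$ is the first of $1,\beta,\beta^2,\dots$ such that $f(x_k+t_kd_k)\le f_k+\sigma t_kg_k^Td_k$. It applies (1.1) with $y_k=g_{k+1}-g_k$ if $v_k^Ty_k>0$, and otherwise keeps $M_k$.

**Theorem 7.1.** *Let $f\in C^3(\mathbb R^n)$, and suppose that $\nabla^2f$ is not constant on any set of positive measure. For almost every $(x_0,M_0)$, the following statements hold.*

*(a) If $\{x_k\}$, $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded, every limit point is stationary. If one of them, $x_\star$, is nondegenerate, then it is a strict local minimizer, $x_k\to x_\star$ q-superlinearly, and $M_k\to\nabla^2f(x_\star)$.*

*(b) If $x_k$ converges to a nondegenerate local minimizer $x_\star$, then $M_k\to\nabla^2f(x_\star)$. If $f$ is strongly convex, both sequences converge in this way.*

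*Proof.* The proof of Lemma 5.5 applies to each of the countably many step lengths $t$. At an update we use Lemma 4.1(a), and replace $g+\mu v$ by $tg$ in (5.4). Without an update, the Jacobian is $\det(I-tM^{-1}\nabla^2f(x))$, which is nonzero for almost every $M$. The stationary set is null, because $\nabla^2f=0$ almost everywhere on it. So almost every run is infinite.

(a) The bounds imply $t_k\ge c$. Hence $\|v_k\|\asymp\|g_k\|$ and $f_k-f_{k+1}\ge c\|g_k\|\|v_k\|$, so $g_k\to0$. The proofs of Theorem 5.4 and Lemma 6.2 now apply with $\Phi=f$.

Next,

$$f(x_k+d_k)-f_k=\tfrac12g_k^Td_k-\tfrac12d_k^T(M_k-H)d_k+o(\|d_k\|^2).$$

We have $d_k^T(M_k-H)d_k\ge-o(\|d_k\|^2)$, by (6.1) at an update and by $v_k^Ty_k\le0$ otherwise. Since $\sigma<\frac12$, it follows that $t_k=1$ for large $k$. The rest of the proofs of Theorems 6.3 and 6.5 apply with $s^n=0$. The smoothness required in (6.2) follows from $f\in C^3$.

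(b) We use two results of Byrd and Nocedal (1989)[4, Theorems 2.1 and 3.2] on sequences generated by (1.1).

- If $v_k^Ty_k\ge c\|v_k\|^2$ and $\|y_k\|^2\le Cv_k^Ty_k$ for all $k$, then there are constants $c',C'>0$ such that at least half of the first $k$ indices satisfy $v_j^TM_jv_j\ge c'\|v_j\|^2$ and $\|M_jv_j\|\le C'\|v_j\|$.
- If $v_k^Ty_k>0$, $H$ is positive definite, and $\sum\|y_k-Hv_k\|/\|v_k\|<\infty$, then $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded.

The first result applies to a tail of the run, and to the whole run if $f$ is strongly convex. At the indices that it provides,

$$f_j-f_{j+1}\ge c\|g_j\|^2\ge c(f_j-f(x_\star)).$$

Hence $\sum\|x_k-x_\star\|<\infty$. The second result then supplies the bounds required in (a). □

To remove the bounds at saddle points, we add a safeguard. Fix a sequence $\Lambda_j\uparrow\infty$ and a probability density that is positive on the cone of positive definite matrices, such as a Wishart density. Suppose that $j$ restarts have occurred, and that an update produces $\|M_{k+1}\|+\|M_{k+1}^{-1}\|>\Lambda_j$. We then *restart*, by replacing $M_{k+1}$ with an independent sample from this density.

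**Theorem 7.2.** *Let $f$ be as in Theorem 7.1. Suppose that its level sets $\{f\le a\}$ are bounded and that all its stationary points are nondegenerate. Let $(x_0,M_0)$ have a density. With probability one, the safeguarded method restarts finitely often, $x_k$ converges q-superlinearly to a strict local minimizer $x_\star$, and $M_k\to\nabla^2f(x_\star)$.*

*Proof.* Restarts preserve the absolute continuity of the law of $(x_k,M_k)$. If there are finitely many, the matrices and their inverses are bounded, and Theorem 7.1(a) applies to a tail of the run.

It remains to exclude infinitely many restarts. We use the conditional Borel–Cantelli lemma. Suppose that $\|g_k\|\ge\epsilon$ at infinitely many restart points. Almost surely, infinitely many of these receive a matrix between $\frac12I$ and $2I$. Each such step lowers $f$ by a fixed amount, which is impossible. So the restart points accumulate at one of the finitely many stationary points $x_\star$ in the initial level set. In particular, $f_k\ge f(x_\star)$ for all $k$.

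Suppose first that $x_\star$ is a saddle point, and put $q(u)=\frac12u^THu$. For every unit vector $u$ there is a positive definite $K$ such that $d=-KHu$ satisfies

$$q(u+d)<0,\qquad q(u+d)<q(u)+\sigma u^THd.\tag{7.1}$$

If $q(u)\le0$, take a small multiple of $I$. If $q(u)>0$, take $d=u'-u$, where $u'$ is small and $q(u')<0$. Then $u^THd<0$, so a suitable $K$ exists, and (7.1) follows from $\sigma<\frac12$.

The inequalities (7.1) are open conditions on $(u,K)$. By compactness and Taylor's theorem, a restart near $x_\star$ gives $f_{k+1}<f(x_\star)$ with conditional probability bounded away from zero. This almost surely happens at some restart, a contradiction.

Suppose next that $x_\star$ is a minimizer. By Broyden, Dennis and Moré (1973)[3], the unit-step BFGS iteration stays in any prescribed neighborhood of $(x_\star,H)$ if it starts sufficiently close to that pair. In a small neighborhood, unit steps pass the line-search test. For large $j$, the matrices there also pass the safeguard. So each late restart near $x_\star$ is the last one with conditional probability bounded away from zero. This again gives a contradiction almost surely. □

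## 8. Concluding Remarks

Under Assumptions 1–4, almost every regular run of the BFGS version of El-Alem's algorithm avoids nondegenerate saddle points. At a nondegenerate limit, the accuracy of the matrices along the steps need not be assumed either. The matrices become accurate in every tangential direction, although no linear independence of the steps is imposed.

The initial matrix cannot in general be fixed in advance. Take $f(x)=x_1^2+x_2^2+\cosh x_3$ and $M_0=I$. For any $x_0$, choose a nonzero $a=(a_1,a_2,0)^T$ orthogonal to $x_0$. By induction, all steps and gradients are orthogonal to $a$, and $M_ka=a$. However, $\nabla^2f(0)a=2a$.

Several questions remain open. We have not decided whether the method without restarts can converge to a saddle point, from a set of positive measure, while $\|M_k\|+\|M_k^{-1}\|$ is unbounded. The restart theorem is proved only for unconstrained problems. Degenerate stationary points are not covered, and we have given no rate for the convergence of the matrices.
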